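# The Complexity of Approximating the Instance-Optimal Voting Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In unit-sum utilitarian voting with $n$ agents and $m$ alternatives, the instance-optimal rule selects a distribution of minimum distortion on the given preference profile. Ebadian, Filos-Ratsikas, Latifian and Shah compute it by solving a linear program of size $O(nm)$. We show that a $(1+\varepsilon)$-optimal distribution can be found, with high probability, in time $\tilde O\big((m+\sqrt m\min\{n,m\})/\varepsilon^3\big)$, given constant-time access to the rankings and their inverses. This is at most $\tilde O(m^{3/2}/\varepsilon^3)$ for every $n$. We prove that the bound is optimal up to logarithmic factors when $\varepsilon$ is a sufficiently small constant and $n$ is at least a large constant times $\sqrt m$. Without the inverses, time $O(nm)$ suffices for every $\varepsilon\ge m^{-1/8}$. We also compute the exact distortion of a given distribution in expected time $O(nm)$, improving on $O(nm\log(nm))$.

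## 1 Introduction

A voting rule sees how agents rank the alternatives, but not the utilities behind the rankings. Distortion, introduced by Procaccia and Rosenschein [15], measures the social welfare that may be lost as a result. For unit-sum utilities, the best worst-case distortion of a randomized rule is $\Theta(\sqrt m)$ [3, 7].

Individual profiles often permit much smaller distortion. Boutilier et al. [3] showed that the best distribution for a given profile solves a linear program with $O(nm^2)$ variables and constraints. Ebadian, Filos-Ratsikas, Latifian and Shah [6] reduced the size of the program to $O(nm)$, which is the size of the input. The program still has to be solved, however, and in a large election even writing it down is costly. This leads to two questions.

*1. Can a nearly optimal distribution be found in linear time, or even without reading most of the profile?*

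*2. How much of the profile must any algorithm read?*

### 1.1 Our contributions

A *position query* asks which alternative an agent places at a given position. A *rank query* asks at which position an agent places a given alternative.

**For question 1.** Using both kinds of queries, we give a randomized algorithm that approximates the optimal distortion within a factor of $1+\varepsilon$ and returns a distribution achieving this value (Theorem 1). Its running time is
$$\tilde O\!\left(\frac{m+\sqrt m\,\min\{n,m\}}{\varepsilon^3}\right).$$
With position queries alone, time $O(nm)$ suffices whenever $\varepsilon\ge m^{-1/8}$ (Corollary 2). So a $(1+o(1))$-optimal distribution can be computed within the time needed just to construct the program of [6]. The exact distortion of the output, or of any other distribution, can be computed in expected time $O(nm)$ (Theorem 3). The previous bound was $O(nm\log(nm))$, by a deterministic algorithm [6].

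**For question 2.** Let $\varepsilon$ be a sufficiently small constant and let $n\ge C\sqrt m$ for a large constant $C$. We prove that every randomized algorithm needs $\Omega(\sqrt m\min\{n,m\})$ queries to find a $(1+\varepsilon)$-optimal distribution (Theorem 4). In particular, for $n\ge m$ the complexity is $\tilde\Theta(m^{3/2})$ with both kinds of queries. We show that it is $\tilde\Theta(m^2)$ with position queries alone.

Our optimization algorithm is approximate. We do not improve on [6] for finding an exactly optimal distribution.

### 1.2 Related work and discussion

The closest work is [6], from which we take the description of worst-case utilities in Lemma 1. We know of no later improvement of its algorithms, but two further baselines follow by standard methods. Its linear-time feasibility check, used in the cutting-plane method of Jiang et al. [10], gives time $\tilde O(nm^2+m^3)$ with logarithmic dependence on $1/\varepsilon$. Multiplicative weights with exact best responses, together with the $O(\sqrt m)$ bound of [7], gives $\tilde O(nm^{3/2}/\varepsilon^2)$. For fixed $\varepsilon$, our bound is polynomially smaller than both. Instance-optimal rules have also been studied for linear utilities [8] and additive distortion [14], and sampling of agents has been studied for worst-case metric distortion [1].

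Our algorithm couples two randomized multiplicative-weights processes, following Grigoriadis and Khachiyan [9]; see also Clarkson, Hazan and Woodruff [5]. Its stopping rule and its randomly maintained sums follow the packing and covering algorithm of Koufogiannakis and Young [11]. That algorithm needs an explicit matrix, whereas our covering program has exponentially many constraints. We also sample positions with harmonic probabilities. This idea goes back to [3]. Bhaskar, Kumar and Pyne [2] use it to estimate welfare from *cardinal* queries, while our queries are ordinal.

Two observations make these tools work here. First, after a shift that is the same for all alternatives, an agent's contribution to the constraint of her $k$-th choice lies in $[0,1/k]$. Second, a nearly worst-case utility function for an agent can be found with $\tilde O(\sqrt m/\varepsilon)$ queries.

## 2 Preliminaries

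Write $[t]=\{1,\dots,t\}$ and $z^+=\max\{z,0\}$. For a nonnegative vector $x$, let $x(T)=\sum_{b\in T}x_b$, and let $|x|$ be the sum of all its entries.

**Utilitarian voting.** There are $n$ agents and a set $A$ of $m\ge2$ alternatives. Agent $i$ has a ranking $\sigma_i:[m]\to A$ with inverse $\mathrm{rank}_i$, and $T_{i,r}$ is the set of her top $r$ alternatives. A utility profile $u$ is *consistent* if each $u_i$ is nonnegative, sums to one, and is nonincreasing along $\sigma_i$. Let $\mathrm{sw}(a,u)=\sum_i u_i(a)$.

**Distortion.** For a distribution $p$ over $A$, let
$$\mathrm{dist}(p)=\sup_{u\text{ consistent}}\frac{\max_a \mathrm{sw}(a,u)}{\sum_b p_b\,\mathrm{sw}(b,u)},\qquad d^*=\min_p \mathrm{dist}(p).$$
The uniform distribution shows that $1\le d^*\le m$.

**Computation.** A position query returns $\sigma_i(r)$, and a rank query returns $\mathrm{rank}_i(a)$. Queries, arithmetic operations and uniform random draws have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $m/(\varepsilon\delta)$, where $\delta$ is the failure probability.

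**Feasible vectors.** For $x\in\mathbb R^A_{\ge0}$ and $k\in[m+1]$, define
$$\varphi_i(k,x)=\max_{r\in[m]}\frac{\mathbb I[k\le r]-x(T_{i,r})}{r},\qquad \mu_i(x)=\min_{r\in[m]}\frac{x(T_{i,r})}{r}=-\varphi_i(m+1,x),$$
and let $F_a(x)=\frac1n\sum_i\varphi_i(\mathrm{rank}_i(a),x)$.

**Lemma 1** ([6, Section 3.1]). *For $x\ne0$, the following are equivalent:*

1. *$\mathrm{dist}(x/|x|)\le|x|$;*
2. *$\sum_b x_b\,\mathrm{sw}(b,u)\ge \mathrm{sw}(a,u)$ for all $a$ and all consistent $u$;*
3. *$F_a(x)\le0$ for all $a$.*

The reason is that agent $i$'s consistent utility functions are exactly the mixtures of the uniform distributions on the sets $T_{i,r}$. We call such a vector $x$ *feasible*. Thus $d^*$ is the least mass $|x|$ of a feasible vector.

The definitions imply that $F_a$ is convex and nonincreasing, that $F_a(x+t\mathbf 1)=F_a(x)-t$ for $t\ge0$, and that
$$0\le\mu_i(x)\le |x|/m,\qquad 0\le \varphi_i(k,x)+\mu_i(x)\le 1/k. \tag{1}$$
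Suppose that $x$ is feasible and a fraction $\pi$ of the agents rank $a$ first. Taking $r=1$ for these agents and using (1) for the others gives
$$\pi(1-x_a)\le \frac1n\sum_i\mu_i(x)\le\frac{|x|}{m}. \tag{2}$$

We use the following standard concentration bound.

**Lemma 2.** *Let $\xi_1,\xi_2,\ldots\in[0,B]$ be an adapted sequence with conditional means $\bar\xi_1,\bar\xi_2,\ldots$, and let $\eta\in(0,1]$ and $\lambda>0$. With probability at least $1-2e^{-\lambda}$, simultaneously for all $T$,*
$$\Big|\sum_{t\le T}(\xi_t-\bar\xi_t)\Big|\le\eta\sum_{t\le T}\bar\xi_t+\frac{B\lambda}{\eta}.$$

*Proof.* Rescale so that $B=1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, both processes $\exp\big(\sum_{t\le T}(\pm\eta(\xi_t-\bar\xi_t)-\eta^2\bar\xi_t)\big)$ are supermartingales starting at 1. By Ville's inequality, each ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. ∎

## 3 Computing a near-optimal distribution

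The following is our main result.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. There is an algorithm using position and rank queries that runs in time $\tilde O\big((m+\sqrt m\min\{n,m\})/\varepsilon^3\big)$ and outputs a distribution $p$ and a number $\hat d$ such that, with probability at least $1-\delta$,*
$$\mathrm{dist}(p)\le\hat d\le(1+\varepsilon)d^*.$$

We design a test for a guess $D\ge1$ of $d^*$, and then use binary search. Fix
$$\eta=\frac{\varepsilon}{50},\qquad \lambda=C_0\ln\frac{m}{\varepsilon\delta},\qquad H=\sum_{k=1}^m\frac1k,\qquad L=\Big\lceil\frac{H\lambda}{\eta^2}\Big\rceil,\qquad \nu=\frac Dm,$$
where $C_0$ is a sufficiently large constant.

### 3.1 Approximate worst-case utilities

Fix an agent $i$ and a vector $x$ with $|x|=D$. Nonnegative estimates $\tilde s_1,\dots,\tilde s_m$ are *accurate* if
$$|\tilde s_r-x(T_{i,r})|\le\eta\big(x(T_{i,r})+r\nu\big)\qquad\text{for all }r\in[m]. \tag{3}$$
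We will evaluate only a few of them. Let $\Gamma$ consist of $m$ and all numbers $\lceil(1+\eta)^j\rceil\le m$ with integer $j\ge0$. Then $|\Gamma|=O(\eta^{-1}\log m)$, and $\Gamma$ meets $[r/(1+\eta),r]$ for every $r\in[m]$. For $k\in[m]$, define
$$\tilde\mu=\min_{r\in\Gamma}\frac{\tilde s_r}{r},\qquad \tilde\varphi(k)=\max_{r\in\Gamma\cup\{k\}}\frac{\mathbb I[k\le r]-\tilde s_r}{r},\qquad g(k)=\min\Big\{\frac1k,\ \tilde\varphi(k)+\tilde\mu\Big\}.$$
Let $\tilde r(k)$ be the smallest index attaining the maximum.

**Lemma 3.** *If the estimates are accurate, then $0\le\tilde\mu\le(1+2\eta)\nu$ and $0\le g(k)\le1/k$. Moreover, with $\tilde r=\tilde r(k)$,*
$$\varphi_i(k,(1+\eta)x)-3\eta\nu\ \le\ g(k)-\tilde\mu\ \le\ \frac{\mathbb I[k\le\tilde r]-(1-\eta)x(T_{i,\tilde r})}{\tilde r}+\eta\nu.$$

*Proof.* The bound on $\tilde\mu$ follows from $m\in\Gamma$, and $g(k)\ge0$ follows from $\tilde\varphi(k)\ge-\tilde\mu$. The right-hand inequality follows from $g(k)-\tilde\mu\le\tilde\varphi(k)$ and (3).

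For the left-hand inequality, let $z=(1+\eta)x$ and allow $k\in[m+1]$. Let $r$ attain $\varphi=\varphi_i(k,z)$, and let $r'$ be the largest element of $\Gamma\cup\{k\}$ that is at most $r$. Then $\mathbb I[k\le r']=\mathbb I[k\le r]$ and $1\le r/r'\le1+\eta$. Since $\varphi\ge-(1+\eta)\nu$ by (1),
$$\frac{\mathbb I[k\le r']-\tilde s_{r'}}{r'}\ge\frac{\mathbb I[k\le r]-z(T_{i,r})}{r'}-\eta\nu=\frac r{r'}\varphi-\eta\nu\ge\varphi-3\eta\nu.$$
For $k\le m$ this gives $\tilde\varphi(k)\ge\varphi_i(k,z)-3\eta\nu$. For $k=m+1$ it gives $-\tilde\mu\ge-\mu_i(z)-3\eta\nu$. By (1), both terms in $g(k)-\tilde\mu=\min\{1/k-\tilde\mu,\ \tilde\varphi(k)\}$ are therefore at least $\varphi_i(k,z)-3\eta\nu$. ∎

### 3.2 A randomized feasibility test

The test keeps weights $X$ for the distribution under construction, and weights $Y$ for the constraints $F_a\le0$.

> **Algorithm 1: Test($D$).**
>
> Set $X=Y=\mathbf 1\in\mathbb R^A$ and $K=0$. In round $t=1,2,\dots$, write $p_t=X/|X|$, $x_t=Dp_t$ and $y_t=Y/|Y|$. These three vectors are kept implicitly.
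>
> 1. Draw a uniformly random agent $i$, and obtain estimates $\tilde s$ for $i$ and $x_t$.
> 2. Independently draw $a_t\sim y_t$. Draw $b_t$ uniformly from $T_{i,r}$, where $r=\tilde r(\mathrm{rank}_i(a_t))$. If $b_t=a_t$, increase $K$ by one.
> 3. Independently draw $k\in[m]$ with probability $1/(kH)$. Let $\psi_t\in[0,1]^A$ equal $k\,g(k)$ at $\sigma_i(k)$ and zero elsewhere.
> 4. Multiply $X_{b_t}$ by $1+\eta$, and multiply $Y_{\sigma_i(k)}$ by $1+\eta\,k\,g(k)$.
>
> Stop after the first round $\tau$ by which some alternative has occurred $L$ times among $b_1,\dots,b_\tau$.
>
> If $K>(1-10\eta)DL$, **reject**. Otherwise **return** $\hat x=(1+\eta)\bar x+10\eta\nu\mathbf 1$, where $\bar x=\frac1\tau\sum_{t\le\tau}x_t$.

We always have $\tau\le mL$ and $|\hat x|=(1+11\eta)D$.

**Lemma 4.** *Suppose that the estimates are always accurate. With probability at least $1-(4m+6)e^{-\lambda}$, the test either rejects and $d^*\ge(1-15\eta)D$, or returns a feasible vector.*

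*Proof.* Let $\mathbb E_t$ and $\Pr_t$ condition on the history before round $t$. Define
$$w_t(b)=\Pr\nolimits_t[b_t=b],\quad h_t=\Pr\nolimits_t[b_t=a_t],\quad M_t=\mathbb E_t[\tilde\mu],\quad G_t(a)=\mathbb E_t[g(\mathrm{rank}_i(a))].$$
Then $\mathbb E_t[\psi_t]=G_t/H$.

Let $x^*$ be feasible with $|x^*|=d^*$. Given $a_t=a$ and the agent $i$, the law of $b_t$ is a consistent utility function for $i$. Applying Lemma 1(2) to this utility profile and averaging over $a$ gives
$$h_t\le x^*\cdot w_t. \tag{4}$$
Taking expectations in Lemma 3 gives
$$y_t\cdot G_t-M_t\le h_t-(1-\eta)\,x_t\cdot w_t+\eta\nu, \tag{5}$$
$$F_a((1+\eta)x_t)\le G_t(a)-M_t+3\eta\nu\qquad\text{for all }a. \tag{6}$$

Apply Lemma 2 with $B=1$ to the $2m+3$ sequences
$$\mathbb I[b_t=b]\ \ (b\in A),\qquad \psi_t(a)\ \ (a\in A),\qquad \mathbb I[b_t=a_t],\qquad p_t(b_t),\qquad y_t\cdot\psi_t,$$
each extended by zeros after round $\tau$. Assume that all its conclusions hold. All sums below are over $t\le\tau$, and we use $(\ln m)/\eta\le\lambda/\eta\le\eta L/H$.

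**The test rejects.** Each alternative is drawn at most $L$ times, so $(1-\eta)\sum w_t(b)\le(1+\eta)L$ for every $b$. By (4),
$$K\le(1+\eta)\sum h_t+\eta L\le\frac{(1+\eta)^2}{1-\eta}\,d^*L+\eta L\le(1+5\eta)d^*L.$$
Together with $K>(1-10\eta)DL$, this gives $d^*\ge(1-15\eta)D$.

**The test returns a vector.** Now $(1-\eta)\sum h_t\le K+\eta L\le(1-9\eta)DL$, so
$$\sum h_t\le(1-8\eta)DL.$$
Round $t$ multiplies $|X|$ by $1+\eta p_t(b_t)$. This sum starts at $m$ and ends at no less than $(1+\eta)^L$. Hence
$$\sum p_t(b_t)\ge\frac{L\ln(1+\eta)-\ln m}{\eta}\ge(1-2\eta)L.$$
By concentration, $\sum p_t\cdot w_t\ge(1-3\eta)L/(1+\eta)\ge(1-4\eta)L$. Therefore $(1-\eta)\sum x_t\cdot w_t\ge(1-5\eta)DL$. Summing (5) and using $D\ge1$, we get
$$\sum y_t\cdot G_t\le\sum M_t+\eta\nu\tau-3\eta L. \tag{7}$$

Round $t$ multiplies $|Y|$ by $1+\eta\,y_t\cdot\psi_t$, and it multiplies $Y_a$ by $1+\eta\psi_t(a)\ge e^{\eta(1-\eta)\psi_t(a)}$. Since $Y_a\le|Y|$,
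$$(1-\eta)\sum\psi_t(a)\le\sum y_t\cdot\psi_t+\frac{\ln m}{\eta}.$$
Apply concentration on both sides, multiply by $H$, and use (7):
$$(1-\eta)^2\sum G_t(a)\le(1+\eta)\sum y_t\cdot G_t+3\eta L\le(1+\eta)\Big(\sum M_t+\eta\nu\tau\Big).$$
We have $(1+\eta)/(1-\eta)^2\le1+4\eta$ and $0\le M_t\le(1+2\eta)\nu$. It follows that $\sum(G_t(a)-M_t)\le7\eta\nu\tau$. By (6) and convexity, $F_a((1+\eta)\bar x)\le10\eta\nu$. Thus $F_a(\hat x)\le0$ for every $a$. ∎

### 3.3 A sublinear-time implementation

It remains to supply the estimates. Condition (3) tolerates more error on longer prefixes, so we compute short prefixes exactly and estimate long ones by sampling.

**Lemma 5.** *Algorithm 1 can be implemented so that, except with probability $O(m^2L)e^{-\lambda}$, its estimates are accurate in every round and it takes time $\tilde O\big((m+\sqrt m\min\{n,m\})/\eta^3\big)$.*

*Proof.* Store $X$, $Y$ and the harmonic weights in binary trees of partial sums. Each draw or update then takes time $O(\log m)$. As functions of $t$, the coordinates of $X$ have at most $\tau+m$ constant pieces in total. So $\bar x$ can be computed in time $O(\tau+m)$ from the partial sums of $1/|X|$ over the rounds.

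Let
$$R=\min\{m,\lceil\sqrt m/\eta\rceil\},\qquad Q=\Big\lceil\frac{2\lambda m}{\eta^2R}\Big\rceil.$$
If $R=m$, we omit the sampling and coin tosses below. Otherwise $Q=\tilde O(\sqrt m/\eta)$, and
$$\frac{2D\lambda}{\eta Q}\le\eta r\nu\qquad\text{for all }r>R. \tag{8}$$

**Many agents ($n>m$).** In each round, read the top $R$ positions of the chosen agent. This gives exact values for $r\le R$. Then draw $Q$ independent alternatives from $p_t$, query their ranks, and sort these ranks. For $r>R$, let $\tilde s_r$ be $D$ times the fraction of sampled ranks that are at most $r$.

Lemma 2 with $B=D/Q$, together with (8), gives (3). We take a union bound over at most $mL$ rounds and $m$ prefixes. A round costs $\tilde O(\sqrt m/\eta)$, so the total is $\tilde O(m^{3/2}/\eta^3)$.

**Few agents ($n\le m$).** Here we maintain the estimates from round to round. Each agent has $m$ counters indexed by position, all initially zero. They are stored in a binary tree whose nodes are created on demand, so additions and prefix sums cost $O(\log m)$. We first read everyone's top $R$ positions and list, for each alternative, the agents who rank it there.

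Suppose that round $t$ increases $X_{b_t}$ by $\Delta_t$, and let $X_t$ be the weight vector before this increase. We record the increase as follows.

- Every agent with $\mathrm{rank}_i(b_t)\le R$ adds $\Delta_t$ to her counter at that rank.
- We toss one coin, with heads probability $q_t=\min\{1,Q\Delta_t/|X_t|\}$. On heads, every other agent adds $\Delta_t/q_t$ to her counter at $\mathrm{rank}_i(b_t)$.

In round $t$ we use $\tilde s_r=D\,(r+\text{sum of the agent's first }r\text{ counters})/|X_t|$. This is exact for $r\le R$.

Fix an agent $i$, a position $r>R$ and an integer $j\ge0$. Consider the rounds with $q_t<1$, $R<\mathrm{rank}_i(b_t)\le r$ and $|X_t|\le2^j$. In each of them, the recorded increase lies in $[0,2^j/Q]$, and its mean is $\Delta_t$ given everything before the toss. Apply Lemma 2 to these increases. Since $|X_t|\le m(1+\eta)^L$, only $O(m^2L)$ triples $(i,r,j)$ are needed.

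In any round $t$, choose $j$ with $|X_t|\le2^j<2|X_t|$. All earlier rounds also have weight at most $2^j$, and increases with $q_t=1$ or rank at most $R$ are recorded exactly. Hence
$$|\tilde s_r-x_t(T_{i,r})|\le\frac D{|X_t|}\Big(\eta X_t(T_{i,r})+\frac{2|X_t|\lambda}{\eta Q}\Big),$$
and (8) gives (3).

For the running time, each alternative is increased at most $L$ times, so there are at most $nRL=\tilde O(n\sqrt m/\eta^3)$ updates of the first kind. Next, $z\le2\ln(1+z)$ on $[0,1]$ implies
$$\sum_t q_t\le2Q\ln(|X_{\tau+1}|/m)\le2Q\eta L.$$
By Lemma 2, except with probability $2e^{-\lambda}$ there are at most $4Q\eta L+\lambda=\tilde O(\sqrt m/\eta^2)$ heads. Each costs $O(n\log m)$. Finally, each round evaluates at most $|\Gamma|+2$ estimates, for a total cost of $\tilde O(m/\eta^3)$. ∎

*Proof of Theorem 1.* Compare the implemented test with an ideal one that replaces inaccurate estimates by exact values. Lemma 4 applies to the ideal test, and the two agree unless the event in Lemma 5 fails. So each test is correct and meets its time bound except with probability $O(m^2L)e^{-\lambda}$. If a test exceeds the time bound, we stop and output the uniform distribution and $\hat d=m$.

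Let $D_j=(1+\eta)^j$. Start with $\ell=0$, with $u=\lceil\log_{1+\eta}m\rceil$, and with the feasible vector $x=\mathbf 1$. While $u>\ell+1$, run Test($D_j$) for $j=\lfloor(\ell+u)/2\rfloor$. If it rejects, set $\ell=j$. Otherwise set $u=j$ and $x=\hat x$.

There are $O(\log(m/\varepsilon))$ tests, so for large $C_0$ they all succeed with probability at least $1-\delta$. In that case $x$ stays feasible, $d^*\ge(1-15\eta)D_\ell$, and $|x|\le(1+11\eta)D_u$. At the end,
$$|x|\le\frac{(1+11\eta)(1+\eta)}{1-15\eta}\,d^*\le(1+\varepsilon)d^*.$$
We output $p=x/|x|$ and $\hat d=|x|$. ∎

**Corollary 2.** *With position queries alone, the guarantee of Theorem 1 can be achieved in time $\tilde O(m^2/\varepsilon^2)$. If $\varepsilon\ge m^{-1/8}$ and $\delta\ge1/m$, it can also be achieved in time $O(nm)$.*

*Proof.* For the first bound, read the whole ranking chosen in each round and use exact prefix sums.

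For the second, suppose first that $n^2\le\varepsilon m/2$. Let $S$ be the set of alternatives that some agent ranks first. Its indicator vector is feasible, so $d^*\le|S|\le n$. By (2), a feasible $x^*$ of mass $d^*$ has $x^*_a\ge1-nd^*/m\ge1-\varepsilon/2$ for each $a\in S$. Hence $|S|\le(1+\varepsilon)d^*$, and we output the uniform distribution on $S$ and $\hat d=|S|$.

Otherwise $m<n\sqrt{2m/\varepsilon}$. Invert all rankings in time $O(nm)$ and apply Theorem 1. The additional time is $\tilde O(n\sqrt m\,\varepsilon^{-7/2})=\tilde O(nm^{15/16})=O(nm)$. ∎

### 3.4 Exact distortion of a given distribution

We combine the envelope computation of [6] with median pruning in the style of Megiddo [13] and random elimination in the style of Chan [4].

**Theorem 3.** *Given a profile and a distribution $p$, a randomized algorithm that is always correct computes $\mathrm{dist}(p)$ in expected time $O(nm)$.*

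*Proof.* Define the lines $\ell_{i,r}(d)=(1-d\,p(T_{i,r}))/r$ for $r\in[m]$, and $\ell_{i,m+1}(d)=-d\,\mu_i(p)$. By (1), $\varphi_i(k,dp)=\max_{r\ge k}\ell_{i,r}(d)$ for $d\ge0$. Let $d_a\in(0,\infty]$ be the least $d$ with $F_a(dp)\le0$. Then $\mathrm{dist}(p)=\max_a d_a$.

The intercepts strictly decrease with $r$. So $\ell_{i,r}$ minus the maximum of the later lines is concave and positive at zero. On $d\ge0$ it is therefore positive exactly on an interval $[0,e_{i,r})$. Put $e_{i,m+1}=\infty$.

As in [6, Lemma 2], all these endpoints can be found in time $O(nm)$. Insert each agent's lines in decreasing order of $r$, keeping their upper envelope on a stack. Each line replaces an initial part of the envelope and is pushed and popped at most once.

The maximum $\max_{r\ge k}\ell_{i,r}(d)$ is attained by the first $r\ge k$ with $e_{i,r}>d$. Indeed, this line exceeds all later ones, and each skipped line is at most some later line.

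**The state.** We maintain an interval $(\alpha,\beta]$ and a set $\mathcal A\subseteq A$ that contains a maximizer of $d_a$, with $d_a\in(\alpha,\beta]$ for all $a\in\mathcal A$. Initially these are $(0,\infty]$ and $A$. A line is *open* if $\alpha<e_{i,r}<\beta$. Let $U$ be the number of open lines.

Each agent keeps a list, sorted by index. It holds her open lines, the ranks of the members of $\mathcal A$, and for each such rank $k$ the first line $r\ge k$ with $e_{i,r}\ge\beta$. The lists have total size $O(n|\mathcal A|+U)$. By the previous paragraph, one scan evaluates $F_a(dp)$ for all $a\in\mathcal A$ at any given $d\in[\alpha,\beta)$. One scan also updates the lists when $\mathcal A$ or the interval shrinks.

**Halving.** If $U>0$, find a median $d$ of the endpoints of the open lines, and evaluate at $d$. If $F_a(dp)\le0$ for all $a\in\mathcal A$, set $\beta=d$. Otherwise set $\alpha=d$ and delete every $a$ with $F_a(dp)\le0$. This step at least halves $U$.

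To compute a single $d_a$, repeat this step on a copy of the state with $\mathcal A=\{a\}$. An agent without open lines contributes one fixed line, which we add to a running sum before discarding her list. The cost of the steps then decreases geometrically and totals $O(n+U)$. At the end, $F_a(dp)$ is a known affine function on the interval, which determines $d_a$.

**The algorithm.** Each phase performs one halving step if $U>0$, picks $a\in\mathcal A$ uniformly, and computes $d_a$. If $d_a=\beta$, return it. Otherwise evaluate at $d_a$ and delete every $b$ with $d_b\le d_a$. If nothing remains, return $d_a$.

The invariant guarantees correctness. A phase costs $O(n|\mathcal A|+U)$, at least halves $U$, and at least halves $|\mathcal A|$ in expectation. The expected total is therefore $O(nm)$. ∎

## 4 Lower bounds for randomized algorithms

**Theorem 4.** *There are constants $\varepsilon_0,C>0$ such that the following holds whenever $\min\{n,m\}\ge C\sqrt m$. Suppose that an algorithm, on every profile, outputs $p$ with $\mathrm{dist}(p)\le(1+\varepsilon_0)d^*$ with probability at least $2/3$. Then in the worst case it makes*

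1. *$\Omega(\sqrt m\min\{n,m\})$ queries, if both kinds of queries are allowed;*
2. *$\Omega(\min\{n,m\}^2)$ queries, if only position queries are allowed.*

We hide $\Theta(\min\{n,m\})$ random bits in a profile, each encoded by one swap in a ranking. We show that any nearly optimal distribution reveals most of the bits, although each swap is hard to find.

### 4.1 Hard preference profiles

Let $\gamma>0$ be a sufficiently small constant. Constants hidden by $O(\cdot)$ do not depend on $\gamma$, until it is fixed in the last step. Let $n'=\min\{n,m\}$, and let $s$ be a multiple of 4 with
$$\frac{m}{\gamma^2n'}\le s\le\gamma\sqrt m. \tag{9}$$
Then $s\ge\gamma^{-2}$ and $n'/s\ge\gamma^{-4}$. Set
$$J=s\Big\lfloor\frac{\gamma n'}{s}\Big\rfloor,\qquad \beta=\Big\lfloor\frac m{8J}\Big\rfloor,\qquad\rho=\frac{J\beta}m,\qquad \nu=\frac{s}{m(1-3\rho/4)},\qquad P=\Big\lfloor\frac2\nu\Big\rfloor.$$
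We have $\gamma n'/2\le J\le\gamma n'$, $\frac1{16}\le\rho\le\frac18$, and $s/m\le\nu\le1.2\,s/m$. From (9) we also get
$$\frac sJ,\ \ \beta\nu,\ \ \frac1{J\nu}=O(\gamma),\qquad s\nu,\ \ \frac1{n\nu}=O(\gamma^2).$$

**Alternatives.** Choose the following disjoint sets:

- the *heavy* alternatives $S=\{h_0,\dots,h_{s-1}\}$;
- $\lceil s/\gamma\rceil$ *rivals*;
- *blocks* $B_1,\dots,B_J$, each of size $\beta$;
- *windows* $Z_0,\dots,Z_{s/4-1}$, each of size $P-\beta-1$;
- a padding set $W$ of size $\lfloor\gamma/\nu\rfloor$.

Together they use at most $(5/8+O(\gamma))m\le m$ alternatives. Indices of heavy alternatives are read modulo $s$, and indices of windows modulo $s/4$.

**Agents.** Each heavy alternative is ranked first by $\lceil n\nu/\gamma\rceil$ designated agents. Each rival is ranked first by $\lfloor3n\nu/4\rfloor$ designated agents, who rank $h_0$ second. Split the other agents into $J$ groups of equal size. Fewer than $J$ agents are left over, and they rank $h_0$ first. The groups contain a $1-O(\gamma)$ fraction of all agents. Every order that we do not specify is fixed arbitrarily.

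All agents in group $j$ share a ranking. Their *base ranking* is
$$B_j\ \succ\ h_j\ \succ\ Z_j\ \succ\ \underbrace{(S\setminus\{h_j\})\cup W}_{\text{uniformly shuffled}}\ \succ\ \text{the other blocks}\ \succ\ \text{the rest}.$$
Independently and uniformly choose a bit $z_j$, an alternative $h'_j\in S\setminus\{h_j\}$, and a position $k_j\in\{\beta+2,\dots,\lfloor1/\nu\rfloor\}$. If $z_j=0$, the group uses the base ranking. If $z_j=1$, it swaps $h'_j$ with the alternative at position $k_j$. Different groups make independent choices.

Let $c_j=(1+z_j)\nu/2$. Write $\mathrm{avg}$ for the average over $j\in[J]$, and $\mu_j$ for the function $\mu_i$ of any agent $i$ in group $j$. The profile is *balanced* if $|\mathrm{avg}\,z_j-\frac12|\le\gamma$, in which case $\mathrm{avg}\,c_j=(\frac34\pm O(\gamma))\nu$. By Chebyshev's inequality, this has probability at least $0.99$.

### 4.2 Near-optimal distributions reveal the bits

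**Lemma 6.** *There is a constant $C_1$, independent of $\gamma$, such that every balanced profile has $d^*\le(1+C_1\gamma)\nu m$.*

*Proof.* Let $x^0$ equal 1 on each heavy alternative, $c_j$ on each member of $B_j$, and zero elsewhere. Since $\nu m=s+\frac34\rho\nu m$, we have $|x^0|=(1\pm O(\gamma))\nu m$.

We first show that $\mu_j(x^0)\ge(1-O(\gamma))c_j$, by checking the average of $x^0$ on each prefix of group $j$'s ranking.

- A prefix inside $B_j$ has average $c_j$.
- A longer prefix that ends no later than the shuffled segment contains $\kappa\ge1$ heavy alternatives and at most $(2+\gamma)/\nu$ others. If $\kappa\ge1+z_j$, its average is at least $\kappa/(\kappa+(2+\gamma)/\nu)\ge(1-O(\gamma))c_j$. Otherwise $z_j=\kappa=1$, so the prefix is shorter than $k_j\le1/\nu$ and its average is at least $\nu$.
- A prefix ending among the other blocks has length at most $m/2$ and mass at least $s$. Its average is at least $\nu$.
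- Every later prefix has mass $|x^0|$, so its average is at least $(1-O(\gamma))\nu$.

Next we bound $F_a(x^0)$. An agent who ranks a heavy alternative weakly above $a$ contributes at most zero. So $F_a(x^0)\le0$ unless $a$ is a rival or lies in a block.

For such an $a$, the agents who rank it above all of $S$ form a fraction at most $\max\{3\nu/4,1/J\}=3\nu/4$, and each contributes at most 1. All groups, except possibly one, rank all of $S$ above $a$. For an agent in such a group $j$, every prefix containing $a$ has mass at least $s$, so she contributes at most $-(1-1/s)\mu_j(x^0)$. Therefore
$$F_a(x^0)\le\tfrac34\nu-\big(\tfrac34-O(\gamma)\big)\nu=O(\gamma)\nu.$$
Adding $O(\gamma)\nu$ to each coordinate makes $x^0$ feasible. ∎

**Lemma 7.** *There is a decoding rule, depending only on $p$ and the fixed parameters, with the following property. If the profile is balanced and $\mathrm{dist}(p)\le(1+\gamma)d^*$, then it recovers at least $90\%$ of the bits $z_j$.*

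*Proof.* Let $x=(1+\gamma)(1+C_1\gamma)\nu m\cdot p$, which is feasible by Lemma 6. Put $v_j=x(B_j)/\beta$. The rule guesses $z_j=1$ exactly when $v_j\ge3\nu/4$. Define
$$V^-=\mathrm{avg}\,(c_j-v_j)^+,\qquad V^+=\mathrm{avg}\,(v_j-c_j)^+,\qquad e=\sum_{h\in S}(x_h-1)^++\sum_{l=0}^{s/4-1}x(Z_l).$$

By (2), every heavy alternative has $x_h\ge1-O(\gamma)$. Thus $|x|\ge(1-O(\gamma))s+e+\rho m\,\mathrm{avg}\,v_j$. On the other hand, $|x|\le s+\rho m\,\mathrm{avg}\,c_j+O(\gamma)\nu m$. Hence
$$\frac em+\rho\,(V^+-V^-)\le O(\gamma)\nu. \tag{10}$$

Some rival $a$ has $x_a\le\gamma|x|/s=O(\gamma)$. Apply (2) to it, and bound $\mu_i(x)$ by $|x|/m$ for the agents outside the groups. This gives
$$\mathrm{avg}\,\mu_j(x)\ge\big(\tfrac34-O(\gamma)\big)\nu\ge\mathrm{avg}\,c_j-O(\gamma)\nu. \tag{11}$$

We now bound $\mu_j(x)$ from above. The prefix $B_j$ gives $\mu_j(x)\le v_j$. If $z_j=1$, then $\mu_j(x)\le|x|/m\le c_j+O(\gamma)\nu$. If $z_j=0$, the prefix of length $P$ gives
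$$\mu_j(x)\le\frac{1+e_j+x(B_j)}P,\qquad\text{where } e_j=(x_{h_j}-1)^++x(Z_j).$$
Since $1/P\le(1+O(\gamma))\nu/2\le s/m$, in both cases
$$\mu_j(x)\le\min\{v_j,c_j\}+\frac sm\big(e_j+x(B_j)\big)+O(\gamma)\nu.$$
As $s$ divides $J$, we have $\mathrm{avg}\,e_j\le4e/s$. Also $\mathrm{avg}\,x(B_j)\le|x|/J=O(\gamma)$. Averaging and comparing with (11) yields $V^-\le4e/m+O(\gamma)\nu$.

Substituting into (10) gives $(\frac14-\rho)V^-+\rho V^+\le O(\gamma)\nu$. Since $\rho\in[\frac1{16},\frac18]$, we conclude that $\mathrm{avg}\,|v_j-c_j|=O(\gamma)\nu$. A wrong guess requires $|v_j-c_j|\ge\nu/4$. So the fraction of wrong guesses is $O(\gamma)$, which is at most $0.1$ for small $\gamma$. ∎

### 4.3 The cost of finding the swaps

*Proof of Theorem 4.* Take $\varepsilon_0=\gamma$, and suppose that the algorithm makes at most $q$ queries. Run it on the random profile and decode its output. By Lemma 7, the expected fraction of correct guesses is at least $(\frac23-0.01)\cdot0.9>0.59$.

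Fix $j$, and couple the runs with $z_j=0$ and $z_j=1$ by making all other random choices identical. Say that a query *touches* the alternative that it names or returns. The runs coincide unless the 0-run touches, in the ranking of group $j$, either $h'_j$ or the alternative at position $k_j$.

We claim that the first $\kappa$ queries to group $j$ do so with probability at most $\kappa\theta$, where
$$\theta=O(\nu+1/s)\ \text{ in general},\qquad\theta=O(\nu/\gamma)\ \text{ for position queries alone}.$$
The first bound holds because the 0-run is independent of $h'_j$ and $k_j$. For the second, the contribution of $k_j$ is again $O(\kappa\nu)$. Now condition on $h'_j$. Its position in the shuffled segment is uniform, and it remains uniform over the unqueried positions until it is found. The segment has length at least $\gamma/\nu$, so $\kappa$ position queries find it with probability at most $\kappa\nu/\gamma$. This proves the claim.

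Let $q_j$ count the queries to group $j$. Take $\kappa=\lfloor1/(100\theta)\rfloor$. By the claim and Markov's inequality, the two runs differ with probability at most
$$0.01+100\,\theta\,\mathbb E[q_j\mid z_j=0].$$
Moreover, $\sum_j\mathbb E[q_j\mid z_j=0]\le2q$. If $q\le J/(20000\,\theta)$, the displayed bound therefore averages at most $0.02$ over $j$. When the runs coincide, the guess for $z_j$ is correct in exactly one of them. So the expected fraction of correct guesses is at most $0.51$, a contradiction. Hence $q=\Omega(J/\theta)$.

Now fix $\gamma$, so that $J=\Theta(n')$.

- For part 1, take $s=4\lfloor\gamma\sqrt m/4\rfloor$. Then $\theta=O(1/\sqrt m)$, so $q=\Omega(n'\sqrt m)$.
- For part 2, take $s=4\lceil m/(4\gamma^2n')\rceil$. Then $\theta=O(1/n')$, so $q=\Omega(n'^2)$.

Both choices satisfy (9) when $n'\ge C\sqrt m$ and $C$ is large enough. ∎

## 5 Discussion and future work

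For small constant $\varepsilon$ and $n\ge C\sqrt m$, Theorems 1 and 4 determine the complexity of approximating the instance-optimal rule, with both kinds of queries, up to logarithmic factors. Running the algorithm and sampling a winner from its output is itself a randomized voting rule. On every profile, its distortion is at most $(1+\varepsilon)d^*/(1-\delta)$, with the failure event included.

Three questions remain open. We do not know whether the factor $\varepsilon^{-3}$ is necessary. With position queries alone and $C\sqrt m\le n\le m$, our bounds leave a gap between $n^2$ and $nm$. Finally, it would be interesting to find an exactly optimal distribution in time $\tilde O(nm)$, perhaps by specializing general linear programming methods such as [12].

## References

1. I. Anagnostides, D. Fotakis, P. Patsilinakos. Metric-distortion bounds under limited information. *JAIR* 74, 2022.
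2. U. Bhaskar, G. Kumar, S. Pyne. Near optimal bounds on distortion with probabilistic cardinal information. arXiv:2612.18390, 2026.
3. C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. D. Procaccia, O. Sheffet. Optimal social choice functions: A utilitarian view. *Artificial Intelligence* 227, 2015.
4. T. M. Chan. Geometric applications of a randomized optimization technique. *Discrete & Computational Geometry* 22, 1999.
5. K. L. Clarkson, E. Hazan, D. P. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM* 59, 2012.
6. S. Ebadian, A. Filos-Ratsikas, M. Latifian, N. Shah. Computational aspects of distortion. arXiv:2611.05257, 2026.
7. S. Ebadian, A. Kahng, D. Peters, N. Shah. Optimized distortion and proportional fairness in voting. *EC*, 2022.
8. L. Ge, G. Kehne, Y. Vorobeychik. Optimized distortion in linear social choice. arXiv:2510.20020, 2025.
9. M. D. Grigoriadis, L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters* 18, 1995.
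10. H. Jiang, Y. T. Lee, Z. Song, S. C.-w. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. *STOC*, 2020.
11. C. Koufogiannakis, N. E. Young. A nearly linear-time PTAS for explicit fractional packing and covering linear programs. *Algorithmica* 70, 2014.
12. Y. T. Lee, A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.
13. N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. *SIAM Journal on Computing* 12, 1983.
14. J. Nunley. Four ranks suffice for optimal additive distortion. arXiv:2612.27412, 2026.
15. A. D. Procaccia, J. S. Rosenschein. The distortion of cardinal preferences in voting. *CIA*, 2006.
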